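# On the Number of Accurate Measurements Needed for Instantaneous Rigid Motion Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Tomasi showed that camera motion can be estimated consistently from $m$ image velocities when the noise is isotropic and small noise has nonvanishing probability. We ask how fast this probability may vanish. Suppose that at each image position the noise is below a fixed level with probability at least $k/m\le 1/2$. The noise is independent and isotropic, but its law may vary across the image and need have no moments. The image, the inverse depths and the rotation are bounded. For a piecewise continuous surface that does not lie on a quadric through the camera center, we show that the minimax error has order $\min\{1,\sqrt{\log(m/k)/k}\}$. Uniformly consistent estimation is therefore possible exactly when $k/\log m\to\infty$. Our estimator knows neither the surface, nor the noise, nor $k$. In contrast, when the rotation is known, every method that uses only the magnitudes of the usual depth-free residuals needs $k/\sqrt m\to\infty$. For a cloud of points, the logarithmic threshold persists if the mean inverse depth is a surface of the above kind. For any cloud not on such a quadric, $k/\sqrt m\to\infty$ is sufficient, and for some of these clouds it is necessary.

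## 1 Introduction

An image velocity has two components. One is usually spent on the unknown depth of the point, and the other constrains the motion of the camera. Most methods therefore begin by eliminating depth, which leaves one scalar residual per measurement.

Zhang and Tomasi [16] proved that minimizing the sum of $q$-th powers of these residuals, suitably normalized, is consistent under isotropic noise. They assume a finite $q$-th moment, and that *small noise is uniformly nonvanishing*: everywhere in the image, accurate measurements have probability bounded away from zero. This suggests a quantitative question. If only about $k$ of the $m$ measurements are accurate, and all we know of the others is that their noise is isotropic, how large must $k$ be?

The theory of scalar regression suggests that $k$ must be much larger than $\sqrt m$. We show that this is indeed required of methods based on residual magnitudes, at least when the rotation is known. It is far from the answer for the problem itself. For a generic piecewise continuous surface with bounded inverse depth, it is necessary and sufficient that $k$ be much larger than $\log m$.

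The gain comes from the discarded component. A wild measurement can have a small residual by accident, but its other component then reveals that it is wild. The difficulty is to use this information without bias, when the noise is unknown and may even be concentrated on rings. We weight each residual by a function of the whole velocity vector. The weight is chosen so that, by Newton's theorem on radial attraction, every isotropic noise leaves the sign of the expected residual intact. We then test the weighted residuals for imbalance over all image regions and all scales. The logarithm counts the scales at which noise can interfere, and it cannot be removed.

The result also depends on the scene in a way that the noise-free theory does not detect. A cloud of points may determine the motion uniquely and still require $k\gg\sqrt m$, because its *mean* flow is ambiguous.

Section 2 states the problem, and Section 3 reviews earlier work. Section 4 contains the results. Section 5 applies them to the simulated scene of [16], and Section 6 concludes. The longer proofs are in the appendices.

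## 2 Problem Statement

We use the model of [16]. The velocity measured at image position $\mathbf x=(x_1,x_2,1)^T$ is

$$\mathbf u=\mu+\mathbf n,\qquad \mu=pA(\mathbf x)\mathbf t_*+B(\mathbf x)\omega_*, \tag{1}$$

where $p$ is the inverse depth, $\mathbf n$ is noise, and

$$A(\mathbf x)=\begin{bmatrix}1&0&-x_1\\0&1&-x_2\end{bmatrix},\qquad B(\mathbf x)\omega=A(\mathbf x)(\omega\times\mathbf x).$$

A motion $\alpha=(\mathbf t,\omega)$ has $\|\mathbf t\|=1$ and $\omega$ in a known compact set $\Omega$. The true motion is $\alpha_*$. As the residuals do not distinguish $\mathbf t$ from $-\mathbf t$, we measure error by

$$d(\alpha,\alpha')=\|\mathbf t\times\mathbf t'\|+\|\omega-\omega'\|.$$

A *scene* is a joint distribution of $(\mathbf x,p)$ in which $p$ is bounded, and $\mathbf x$ has no atoms and lies in a known half-open square, the image. Its *mean surface* is $\bar p(\mathbf x)=E[p\mid\mathbf x]$. If the scene is a surface $p=p(\mathbf x)$, then $\bar p=p$. We observe $m$ independent copies $(\mathbf x_i,\mathbf u_i)$ of $(\mathbf x,\mathbf u)$.

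The depth-free residual of [16] is

$$h_\alpha=Q(A\mathbf t)^T(\mathbf u-B\omega),$$

where $Q(\mathbf a)$ is a unit vector orthogonal to $\mathbf a$. The estimators studied there have the form

$$\arg\min_\alpha\sum_{i=1}^m f\big(h_\alpha(\mathbf x_i,\mathbf u_i)\big),\qquad f\text{ even}. \tag{2}$$

We also use the unnormalized residual $\det(A\mathbf t,\mathbf u-B\omega)=\pm\|A\mathbf t\|h_\alpha$. Put $\delta=\omega_*-\omega$. Since $\det(A\mathbf a,A\mathbf b)=\mathbf x\cdot(\mathbf a\times\mathbf b)$, its noise-free value is

$$\det(A\mathbf t,\mu-B\omega)=p\,\mathbf x\cdot(\mathbf t\times\mathbf t_*)+\mathbf x^TG\mathbf x=\theta(\alpha)\cdot\beta(\mathbf x,p). \tag{3}$$

Here $G=\frac12(\mathbf t\delta^T+\delta\mathbf t^T)-(\mathbf t\cdot\delta)\,\mathrm{Id}$. The vector $\beta$ lists the nine functions $px_j$ and $x_jx_l$ ($1\le j\le l\le3$, with $x_3=1$), and $\theta(\alpha)\in\mathbb R^9$ lists their coefficients. Because $\delta=2G\mathbf t-\frac12(\operatorname{tr}G)\mathbf t$, there is an absolute constant $c$ with

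$$d(\alpha,\alpha_*)\le c\,\|\theta(\alpha)\|. \tag{4}$$

**Definition 1** *A scene is* generic *if the nine components of $\beta(\mathbf x,p)$ are linearly independent as random variables. It is* generic in the mean *if $\bar p$ has a version that is continuous at almost every $\mathbf x$, and the components of $\beta(\mathbf x,\bar p(\mathbf x))$ are linearly independent.*

Geometrically, a generic scene is one whose points $\mathbf x/p$ do not lie on a quadric through the camera center. This is the familiar condition for linear algorithms such as [17], and it is somewhat stronger than non-ambiguity. A generic, piecewise continuous surface is generic in the mean. Occlusion boundaries are allowed.

Fix a closed ball $\Omega'\supset\Omega$ of positive radius. Throughout, $L\ge1$ is a bound on $\|A\|$, on $\|B\|$, and on $\|pA\mathbf t\|+\|B\omega\|+\|B\omega'\|$ for unit $\mathbf t$ and $\omega,\omega'\in\Omega'$.

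## 3 Previous Work

### 3.1 Motion estimation from noisy flow

The unnormalized residual goes back to Bruss and Horn [3]. Zhang and Tomasi [16] explained why minimizing its square is biased. They proved the consistency of (2) for $f(h)=|h|^q$, $q\ge1$, under a fixed noise law, and gave no rate. For two discrete views with Gaussian noise, Zeng et al. [15] study consistency and asymptotic efficiency. Outliers are commonly handled by consensus counting [10], by reweighting [11], or by losses such as the Lorentzian [2]. We know of no earlier determination of the number of accurate measurements needed under the isotropic model.

### 3.2 Estimation from few accurate samples

In scalar regression of fixed dimension with arbitrary symmetric noise, the threshold is $k\gg\sqrt m$ [8]. If all errors are Gaussian, with $k$ of the variances bounded, it drops to about $m^{1/4}$ [6].

The closest results concern the estimation of a common center from samples of unknown and unequal quality, a problem introduced in [5]. Pensia, Jog and Loh [13] treat radially symmetric unimodal laws. With about $\log m$ good samples, their general error bound grows polynomially in $m$. Compton and Valiant [7] discovered that two dimensions are much better than one. For spherical Gaussians in the plane, they match the known-variance error (with the best sample omitted) up to polylogarithmic factors, using one coordinate to filter the samples and testing the other for balance.

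Our use of the discarded component is in the same spirit as [7]. Here, however, there is no common center, since each measurement has its own unknown depth. The noise need not be Gaussian or unimodal, its law may depend on position, and the upper and lower bounds agree up to a constant.

### 3.3 Tools

Multiscale statistics built from random signs appear in [9], and testing a conditional moment on a family of cubes appears in [1]. The lower bounds use Le Cam's two-point method [14], the standard logarithmic cutoff function of planar potential theory, and the two-fold ambiguity of a moving plane [12].

## 4 Consistency

### 4.1 Noise model

Fix an accuracy level $\sigma>0$. The following class is a quantitative form of Definition 2 of [16], at this single level.

**Definition 2** *For $0<\epsilon\le1/2$, the class $\mathcal N(\epsilon)$ consists of all noise models such that, given $\mathbf x$, the noise is independent of $p$, has a rotationally symmetric law, and satisfies*

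$$P(\|\mathbf n\|\le\sigma\mid\mathbf x)\ge\epsilon .$$

Thus at least $k=m\epsilon$ measurements are accurate on average. We do not know which ones they are. The radial law of the noise may depend on $\mathbf x$ in any measurable way.

**Definition 3** *Given a scene and a sequence $\epsilon_m$, an estimator $\hat\alpha$ is* uniformly consistent *if $E\,d(\hat\alpha,\alpha_*)\to0$ uniformly over all motions $\alpha_*$ and all noise models in $\mathcal N(\epsilon_m)$.*

From now on, $c$ denotes positive constants that may depend on the scene, the image, $\Omega$ and $\sigma$. They never depend on $m$, $\epsilon$, the motion or the noise model.

### 4.2 A multiscale estimator

For $s>0$, let $\varphi_s(\mathbf z)=\mathbf z/(s^2+\|\mathbf z\|^2)$. The next lemma is a form of Newton's theorem. It says that averaging $\varphi_s$ over isotropic noise never changes its direction.

**Lemma 1** *Let $\mathbf n$ be rotationally symmetric, and put $a(s)=E[s^2/(s^2+\|\mathbf n\|^2)^2]$. For every $\mathbf y\in\mathbb R^2$ we have $E\varphi_s(\mathbf y+\mathbf n)=w\,\mathbf y$, where the scalar $w$ satisfies*

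$$(1+\|\mathbf y\|/s)^{-4}\le w/a(s)\le(1+\|\mathbf y\|/s)^4 .$$

*Proof.* The smooth field $\mathbf y\mapsto E\varphi_s(\mathbf y+\mathbf n)$ commutes with rotations and reflections, so it equals $w(\|\mathbf y\|)\mathbf y$. We have $\operatorname{div}\varphi_s(\mathbf z)=2s^2/(s^2+\|\mathbf z\|^2)^2$. By the divergence theorem, $w(\rho)$ is the average of $E[s^2/(s^2+\|\mathbf y'+\mathbf n\|^2)^2]$ over the disc $\|\mathbf y'\|\le\rho$. The function $(s^2+\|\mathbf z\|^2)^{1/2}$ is 1-Lipschitz and at least $s$. Its values at $\mathbf y'+\mathbf n$ and at $\mathbf n$ therefore differ by a factor of at most $1+\rho/s$. □

Divide the image into dyadic cells, with $4^\ell$ half-open cells at level $\ell=0,1,\dots$. Write $\ell(I)$ for the level of a cell $I$. For a candidate motion $\alpha$, put $\mathbf z_i=\mathbf u_i-B_i\omega$ and

$$S_I(\alpha,s)=\sum_{\mathbf x_i\in I}\frac{\det(A_i\mathbf t,\mathbf z_i)}{s^2+\|\mathbf z_i\|^2},\qquad V_I(\omega)=\sum_{\mathbf x_i\in I}\frac1{1+\|\mathbf z_i\|^2}.$$

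Our estimator minimizes the largest normalized imbalance:

$$\hat\alpha=\arg\min_\alpha M(\alpha),\qquad M(\alpha)=\sup_I\ \sup_{s\ge1}\ 4^{-\ell(I)}\frac{|S_I(\alpha,s)|}{\sqrt{V_I(\omega)}} . \tag{5}$$

Empty cells contribute zero. Each ratio is at most $L\sqrt m$, so the contribution of fine levels vanishes uniformly. Hence $M$ is continuous and a minimizer exists. The estimator does not use $\sigma$, $\epsilon$ or the bound on inverse depth.

**Theorem 1** *Assume that the scene is generic in the mean. Then for every $m$, every motion, and every noise model in $\mathcal N(\epsilon)$, the estimator (5) satisfies*

$$E\,d(\hat\alpha,\alpha_*)\le c\sqrt{\frac{\log(1/\epsilon)}{m\epsilon}} .$$

*Proof.* See Appendix A. □

For fixed $\epsilon$, this gives the rate $m^{-1/2}$ with no moment assumption. The residual in (5) is that of Bruss and Horn. It causes no bias here because it is summed with its sign and is not squared.

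### 4.3 Optimality

The logarithm remains even if the depths and the noise law are known, and the noise is bounded and unimodal.

**Theorem 2** *For every $\epsilon\le1/2$ there is a noise law in $\mathcal N(\epsilon)$, independent of position and with a compactly supported, radially nonincreasing density, that has the following property. For every scene and every estimator $\hat\alpha$, even one that is given this law and the depths $p_i$,*

$$\sup_{\alpha_*}E\,d(\hat\alpha,\alpha_*)\ge c\min\left\{1,\sqrt{\frac{\log(1/\epsilon)}{m\epsilon}}\right\}.$$

*Proof.* See Appendix B. □

Since $d$ is bounded, Theorems 1 and 2 determine the minimax error up to a constant. They also answer our question.

**Corollary 1** *For a scene that is generic in the mean, a uniformly consistent estimator exists if and only if $m\epsilon_m/\log m\to\infty$.*

*Proof.* If the ratio tends to infinity, then eventually $\log(1/\epsilon_m)\le\log m$, and Theorem 1 applies. Otherwise $m\epsilon_m=O(\log m)$ along a subsequence. Along it, eventually $\log(1/\epsilon_m)\ge\frac12\log m$, and the bound of Theorem 2 stays away from zero. □

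### 4.4 Scenes with ambiguous mean flow

A cloud of points may be generic although its mean surface is not. For such scenes we return to the residual $h_\alpha$, and define

$$Y_\alpha=\frac{1+h_\alpha^2}{1+\|\mathbf u\|^2},\qquad \hat R(\alpha)=\frac1m\sum_{i=1}^m\log\big(Y_\alpha(\mathbf x_i,\mathbf u_i)+m^{-2}\big). \tag{6}$$

Without the term $m^{-2}$, minimizing $\hat R$ would be (2) with the Lorentzian loss. That term limits the influence of a single enormous measurement. Let $\tilde\alpha$ minimize $\hat R$ to within $1/m$ over a fixed countable dense set of motions.

**Theorem 3** *Assume that the scene is generic. Then for every $m$, every motion, and every noise model in $\mathcal N(\epsilon)$,*

$$E\,d(\tilde\alpha,\alpha_*)^2\le\frac{c}{\epsilon\sqrt m}.$$

*In particular, $\tilde\alpha$ is uniformly consistent if $m\epsilon_m/\sqrt m\to\infty$.*

*Proof.* See Appendix C. □

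This threshold cannot be improved when the mean flow has two explanations.

**Theorem 4** *Consider two scenes with the same distribution of $\mathbf x$, and motions $\alpha_0,\alpha_1$ with $d(\alpha_0,\alpha_1)>0$. Assume that their mean flows agree:*

$$\bar p_0A\mathbf t_0+B\omega_0=\bar p_1A\mathbf t_1+B\omega_1\quad\text{almost everywhere}.$$

*If $m\epsilon_m/\sqrt m$ does not tend to infinity, then no estimator is consistent in both cases. This holds even for Gaussian noise in $\mathcal N(\epsilon_m)$ of known variance.*

*Proof.* See Appendix D. □

Section 5 gives such a pair in which both scenes are generic.

### 4.5 Inconsistency of methods based on residual magnitudes

Suppose that the rotation is known and has been subtracted, so that $\Omega=\{0\}$. Call an estimator *sign-blind* if its output does not change when any $\mathbf u_i$ is replaced by $-\mathbf u_i$.

Every estimator that depends on the velocities only through the functions $\alpha\mapsto|h_\alpha(\mathbf x_i,\mathbf u_i)|$ is sign-blind. This includes (2) with any even loss, even one tuned to the noise. It also includes the Bruss–Horn method, least median of squares, and maximizing the number of residuals below a threshold.

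**Theorem 5** *Let $\Omega=\{0\}$. For any scene, a sign-blind estimator can be uniformly consistent only if $m\epsilon_m/\sqrt m\to\infty$.*

*Proof.* Multiply the $\mathbf u_i$ by independent random signs. This leaves the output unchanged. The new data follow (1) for the scene in which $p$ is replaced by $\pm p$, and the mean flow of that scene is zero for every translation. Apply Theorem 4 to two different translations. □

The estimator $\tilde\alpha$ is sign-blind, so for generic scenes $\sqrt m$ is the exact threshold for this class. Theorem 1 holds for $\Omega=\{0\}$ as well. Hence on one and the same generic, piecewise continuous surface, (5) needs $k\gg\log m$ accurate measurements while (2) needs $k\gg\sqrt m$. Theorem 5 makes no claim about (2) with unknown rotation, or about methods that also test the sign of the recovered depths.

## 5 An Example

In the simulations of [16, Section 5.1], $\mathbf x$ is uniform in the image and depth is uniform on an interval. We take the two to be independent. The translation is $\mathbf t=(4,-3,5)^T/\sqrt{50}$, and we consider the $50^\circ$ field of view. The mean inverse depth is then a constant $\bar p$.

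Let $\mathbf e=(0,0,1)^T$, and define a second scene and motion by

$$p'=(\mathbf t\cdot\mathbf x)\,p,\qquad \mathbf t'=\mathbf e,\qquad \omega'=\omega+\bar p\,\mathbf e\times\mathbf t .$$

We assume that $\Omega$ contains both rotations. Since $|x_1|,|x_2|<1/2$, we have $\mathbf t\cdot\mathbf x>0$, so the second scene also lies in front of the camera.

Both scenes are generic. Indeed, the inverse depth is not constant given $\mathbf x$. In a linear relation among the components of $\beta$, the linear form multiplying $p$ and the quadratic form must therefore each vanish almost everywhere, and hence identically.

The identity $(\mathbf e\times\mathbf t)\times\mathbf x=\mathbf t-(\mathbf t\cdot\mathbf x)\mathbf e$ gives

$$\bar p\,\mathbf t+\omega\times\mathbf x=\bar p\,(\mathbf t\cdot\mathbf x)\,\mathbf t'+\omega'\times\mathbf x ,$$

so the two mean flows agree. By Theorems 3 and 4, the two motions, whose headings differ by $45^\circ$, can be told apart consistently if and only if $k/\sqrt m\to\infty$.

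Now add to $p$ a bounded continuous function of $\mathbf x$, however small, that makes the mean surface generic. By Corollary 1, the threshold for the new scene is $k/\log m\to\infty$. The constant in Theorem 1 of course depends on the perturbation.

## 6 Conclusion

Under the isotropic noise model, with bounded image, inverse depth and rotation, the motion of a camera viewing a generic piecewise continuous surface can be recovered as soon as the number of accurate measurements grows faster than $\log m$. No slower growth suffices. With known rotation, keeping only the magnitude of the depth-free residual raises this requirement to $\sqrt m$. An ambiguous mean flow has the same effect on every method.

These results are statistical. We have not optimized the constants, run experiments, or designed a fast algorithm for minimizing (5). The last of these is the main step toward practical use.

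## A Proof of Theorem 1

For a cell $I$, write $1_I$ for the indicator of $\mathbf x\in I$, and put

$$a_I(s)=E\frac{1_I\,s^2}{(s^2+\|\mathbf n\|^2)^2},\qquad v_I=E\frac{1_I}{1+\|\mathbf n\|^2}.$$

For $\omega\in\Omega'$, the vector $\mathbf z=\mathbf u-B\omega$ is within distance $L$ of $\mathbf n$. Hence

$$(1+\|\mathbf z\|^2)^{-1}\le(1+L)^2(1+\|\mathbf n\|^2)^{-1}. \tag{7}$$

*Step 1: We show that $M$ is small at the true motion, whatever the noise.*

At $\alpha_*$ we have $\mathbf z_i=p_iA_i\mathbf t_*+\mathbf n_i$. Put $\xi_i=\det(A_i\mathbf t_*,\mathbf z_i)$. If $A_i\mathbf t_*\ne0$, then given $(\mathbf x_i,p_i)$ the law of $\mathbf z_i$ is invariant under reflection in the line spanned by $A_i\mathbf t_*$. This reflection preserves $\|\mathbf z_i\|$ and negates $\xi_i$. So, conditionally on all $\mathbf x_i$, $p_i$, $\|\mathbf z_i\|$ and $|\xi_i|$, the nonzero $\xi_i$ have independent uniform signs.

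Order the points of $I$ by decreasing $\|\mathbf z_i\|$, and write

$$S_I(\alpha_*,s)=\sum_i\gamma_i(s)\,y_i,\qquad y_i=\frac{\xi_i}{1+\|\mathbf z_i\|^2},\qquad\gamma_i(s)=\frac{1+\|\mathbf z_i\|^2}{s^2+\|\mathbf z_i\|^2}.$$

For every $s\ge1$, the numbers $\gamma_i(s)$ lie in $(0,1]$ and are nonincreasing in $i$. Summation by parts gives

$$\sup_{s\ge1}|S_I(\alpha_*,s)|\le\max_j\Big|\sum_{i\le j}y_i\Big|.$$

By Doob's inequality, the conditional second moment of the right side is at most $4\sum y_i^2\le4L^2V_I(\omega_*)$. Summing over all cells, we obtain

$$E\,M(\alpha_*)^2\le4L^2\sum_{\ell\ge0}4^\ell\,16^{-\ell}=16L^2/3. \tag{8}$$

*Step 2: We find finitely many cells that together detect every wrong motion.*

Let $\bar\beta(\mathbf x)=\beta(\mathbf x,\bar p(\mathbf x))=E[\beta\mid\mathbf x]$, and let $K$ bound $\|\beta\|$ and $\|\bar\beta\|$. By assumption there is $\kappa>0$ such that $E(\theta\cdot\bar\beta)^2\ge9\kappa^2$ for every unit vector $\theta$.

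Fix such a $\theta$. The set where $|\theta\cdot\bar\beta|\ge3\kappa$ has positive probability. The union of all cells of probability zero is a null set. The former set therefore contains a continuity point of $\bar\beta$ all of whose cells have positive probability. On a small enough one of these cells, $\theta\cdot\bar\beta$ has constant sign and absolute value at least $2\kappa$. The same holds, with $\kappa$ in place of $2\kappa$, for all unit vectors within distance $\kappa/K$ of $\theta$.

By compactness of the sphere, there is a finite family $\mathcal I$ of cells of positive probability with the following property. For every $\theta\ne0$ there is a cell $I(\theta)\in\mathcal I$ on which $\theta\cdot\bar\beta$ has constant sign and

$$|\theta\cdot\bar\beta|\ge\kappa\|\theta\|. \tag{9}$$

The family depends only on the scene.

*Step 3: We bound the expected imbalance from below.*

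Choose $s_0\ge1$ so that $((1+L/s_0)^4-1)K\le\kappa/2$, and let $s\ge s_0$. Let $a(s\mid\mathbf x)$ be the quantity of Lemma 1 for the noise law at $\mathbf x$, and let $\psi=\det(A\mathbf t,\varphi_s(\mathbf u-B\omega))$.

Apply Lemma 1 with $\mathbf y=\mu-B\omega$. With (3), it gives $E[\psi\mid\mathbf x,p]=w\,\theta\cdot\beta$, where $\theta=\theta(\alpha)$ and $|w/a(s\mid\mathbf x)-1|\le\kappa/(2K)$. Averaging over $p$, we get

$$\big|E[\psi\mid\mathbf x]-a(s\mid\mathbf x)\,\theta\cdot\bar\beta(\mathbf x)\big|\le\tfrac\kappa2\|\theta\|\,a(s\mid\mathbf x).$$

By (9), there is no cancellation when we integrate over $I=I(\theta)$. Thus

$$|E\,S_I(\alpha,s)|\ge\tfrac\kappa2\,m\,a_I(s)\,\|\theta(\alpha)\|. \tag{10}$$

*Step 4: We show that the best scale loses only a logarithm.*

For $I\in\mathcal I$, let $s_I$ maximize $a_I(s)$ over $s\ge s_0$, and call the maximum $a_I^*$. It exists because $a_I$ is continuous and $a_I(s)\le s^{-2}$. We have

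$$1\ge a_I^*\ge a_I(s_0)\ge\frac{\epsilon\,P(\mathbf x\in I)\,s_0^2}{(s_0^2+\sigma^2)^2}\ge c\,\epsilon. \tag{11}$$

Since $\int_{s_0}^\infty2s(s^2+r^2)^{-2}ds=(s_0^2+r^2)^{-1}$, we also have

$$v_I\le s_0^2\int_{s_0}^\infty2a_I(s)\frac{ds}s\le s_0^2\int_1^\infty2\min(a_I^*,s^{-2})\frac{ds}s=s_0^2\,a_I^*\log(e/a_I^*). \tag{12}$$

*Step 5: We bound the fluctuation at the best scale, uniformly in the motion.*

Let $Z_I=\sup_\alpha|S_I(\alpha,s_I)-E\,S_I(\alpha,s_I)|$. As $S_I$ is linear in $\mathbf t$, we can write $S_I(\alpha,s_I)=\mathbf t\cdot\sum_iF_i(\omega)$ with independent random functions $F_i:\Omega'\to\mathbb R^3$.

For $s\ge1$, the function $\varphi_s$ and its first two derivatives are bounded by $c(1+\|\mathbf z\|^2)^{-1/2}$. By (7), $F_i$ and its first two derivatives are bounded by $c\,1_I(\mathbf x_i)(1+\|\mathbf n_i\|^2)^{-1/2}$. In three dimensions, the Sobolev norm of $H^2(\Omega')$ dominates the supremum norm. Independence then gives

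$$E\,Z_I^2\le c\,E\Big\|\sum_i(F_i-EF_i)\Big\|_{H^2(\Omega')}^2\le c\,m\,v_I. \tag{13}$$

*Step 6: We combine the estimates.*

By (7), $\sup_\omega V_I(\omega)$ is at most a random variable $\bar V_I$ with $E\bar V_I\le c\,mv_I$. Suppose $\theta(\hat\alpha)\neq0$, and take $I=I(\theta(\hat\alpha))$. By (10) and $M(\hat\alpha)\le M(\alpha_*)$,

$$\tfrac\kappa2\,m\,a_I^*\,\|\theta(\hat\alpha)\|\le|S_I(\hat\alpha,s_I)|+Z_I\le4^{\ell(I)}M(\alpha_*)\bar V_I^{1/2}+Z_I .$$

Divide by $ma_I^*$, and bound the term for this random cell by the sum over $\mathcal I$. The Cauchy–Schwarz inequality, with (8), (13) and (12), yields

$$E\|\theta(\hat\alpha)\|\le c\sum_{I\in\mathcal I}\frac{\sqrt{mv_I}}{m\,a_I^*}\le c\sum_{I\in\mathcal I}\sqrt{\frac{\log(e/a_I^*)}{m\,a_I^*}} .$$

The function $a^{-1}\log(e/a)$ decreases on $(0,1]$. The theorem follows from (11), (4) and $\epsilon\le1/2$. □

## B Proof of Theorem 2

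We use Le Cam's method in the following form [14, Chapter 2]. Let $H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$, where $P_j$ is the law of one observation under motion $\alpha_j$. For any estimator based on $m$ observations,

$$\max_{j=0,1}E_j\,d(\hat\alpha,\alpha_j)\ge\tfrac18\,d(\alpha_0,\alpha_1)\,(1-H^2/2)^{2m}. \tag{14}$$

*Step 1: We construct a noise law that carries little information about its center.*

For $R>1$, define

$$g(\mathbf z)=\begin{cases}1,&\|\mathbf z\|\le\sigma,\\ 1-\log(\|\mathbf z\|/\sigma)/\log R,&\sigma\le\|\mathbf z\|\le\sigma R,\\ 0,&\|\mathbf z\|\ge\sigma R.\end{cases}$$

Then $\int\|\nabla g\|^2=2\pi/\log R$. The integral $N=\int g^2$ increases continuously from $\pi\sigma^2$ to infinity with $R$, so we can choose $R$ with $N=\pi\sigma^2/\epsilon$. Since $N\le\pi\sigma^2R^2$, we have $\log R\ge\frac12\log(1/\epsilon)$.

Let the noise have density $g^2/N$. Then $P(\|\mathbf n\|\le\sigma)=\epsilon$. For any shift $\mathbf y$,

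$$\frac1N\int\big(g(\mathbf z-\mathbf y)-g(\mathbf z)\big)^2d\mathbf z\le\frac{\|\mathbf y\|^2}N\int\|\nabla g\|^2\le\frac{4\epsilon\,\|\mathbf y\|^2}{\sigma^2\log(1/\epsilon)}. \tag{15}$$

*Step 2: We compare two nearby motions.*

For $0<\Delta\le1$, take two motions with the same rotation and with translations at an acute or right angle whose sine is $\Delta$. At each $(\mathbf x,p)$ their flows differ by at most $2L\Delta$. By (15), the laws of $(\mathbf x,p,\mathbf u)$ satisfy $H^2\le c\Delta^2\epsilon/\log(1/\epsilon)$.

Choose $\Delta$ to be a small constant times $\min\{1,\sqrt{\log(1/\epsilon)/(m\epsilon)}\}$, so that $mH^2\le1$. Then $(1-H^2/2)^{2m}\ge1/4$, and (14) gives the theorem. □

## C Proof of Theorem 3

We need a standard maximal inequality [4, Corollary 5.1, with constant envelope]. Suppose a countable class of sets has VC dimension at most $\nu$, and each set has probability at most $q\in(0,1]$. Then the empirical measure $P_m$ satisfies

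$$E\sup_S|P_m(S)-P(S)|\le c_\nu\left(\sqrt{\frac{q\log(e/q)}m}+\frac{\log(e/q)}m\right). \tag{16}$$

Put $K=(1+L)^2$, $\eta=m^{-2}$ and $r=\|\mathbf n\|$. Given $(\mathbf x,p,r)$, isotropy gives

$$h_\alpha=b+r\cos\phi,\qquad b=Q(A\mathbf t)^T(\mu-B\omega),$$

with $\phi$ uniform. Here $|b|\le L$, and $b=0$ when $\alpha=\alpha_*$. We also have $0<Y_\alpha\le K$ and $1+\|\mathbf u\|^2\le K(1+r^2)$.

*Step 1: We show that $Y_\alpha$ is rarely small.*

Suppose $K\tau\le1/2$ and $Y_\alpha\le\tau$. Then $1+h_\alpha^2\le K\tau(1+r^2)$, which forces $r\ge1$ and $|b/r+\cos\phi|\le\sqrt{2K\tau}$. The variable $\cos\phi$ falls in an interval of length $2\lambda$ with probability at most $\sqrt\lambda$. Hence, for all $\tau>0$,

$$P(Y_\alpha\le\tau)\le q(\tau):=\min\{1,c\,\tau^{1/4}\}. \tag{17}$$

In particular, $R(\alpha)=E\log Y_\alpha$ is finite. Moreover,

$$0\le E\hat R(\alpha)-R(\alpha)=\int_0^\infty P(Y_\alpha\le\tau)\Big(\frac1\tau-\frac1{\tau+\eta}\Big)d\tau\le c\,\eta^{1/4}=\frac c{\sqrt m}. \tag{18}$$

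*Step 2: We show that every noise radius favors the true motion.*

Let $\Lambda(b,r)$ be the average of $\log(1+(b+r\cos\phi)^2)$ over $\phi$. It is even in $b$. For $b\ge0$, put $\zeta=b+\mathrm i$, and let $\xi$ be the square root of $\zeta^2-r^2$ with positive imaginary part. A classical integral gives

$$\partial_b\Lambda=2\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{\zeta+r\cos\phi}=\frac{2\operatorname{Re}\xi}{|\xi|^2}.$$

Now $\operatorname{Re}\xi\cdot\operatorname{Im}\xi=b$ and $|\xi|^2\le1+b^2+r^2$. Thus $\partial_b\Lambda\ge2b(1+b^2+r^2)^{-3/2}$, and for all $b$ and $r$,

$$\Lambda(b,r)-\Lambda(0,r)\ge b^2(1+b^2+r^2)^{-3/2}.$$

The denominator of $Y_\alpha$ does not depend on $\alpha$. Keeping only the event $r\le\sigma$, we obtain

$$R(\alpha)-R(\alpha_*)=E[\Lambda(b,r)-\Lambda(0,r)]\ge c\,\epsilon\,Eb^2\ge c\,\epsilon\,d(\alpha,\alpha_*)^2. \tag{19}$$

The last inequality uses $|\theta\cdot\beta|\le L|b|$, which follows from (3), together with genericity and (4).

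*Step 3: We bound the fluctuation of the empirical risk.*

Let $\alpha$ range over the countable dense set together with $\alpha_*$, and put $Z=\sup_\alpha|\hat R(\alpha)-E\hat R(\alpha)|$. Since $\mathbf x$ has no atoms, we may discard the null set on which $A\mathbf t=0$ for one of these motions.

Each set $\{Y_\alpha\le\tau\}$ is then defined by one polynomial inequality of bounded degree in $(\mathbf x,\mathbf u)$. These sets therefore have VC dimension bounded by an absolute constant. We have

$$\log(Y_\alpha+\eta)=\log(K+\eta)-\int_0^K\frac{1\{Y_\alpha\le\tau\}}{\tau+\eta}\,d\tau .$$

Applying (16) and (17) at each $\tau$ gives

$$EZ\le c\int_0^K\left(\sqrt{\frac{q(\tau)\log(e/q(\tau))}m}+\frac{\log(e/q(\tau))}m\right)\frac{d\tau}{\tau+\eta}\le\frac c{\sqrt m}+\frac{c\log^2(em)}m\le\frac c{\sqrt m}.$$

*Step 4: We combine the estimates.*

Almost surely $\hat R$ is continuous at $\alpha_*$, so $\hat R(\tilde\alpha)\le\hat R(\alpha_*)+1/m$. By (18),

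$$R(\tilde\alpha)-R(\alpha_*)\le2Z+c/\sqrt m .$$

Take expectations and apply (19). □

## D Proof of Theorem 4

Let $L$ be valid for both scenes. Pass to a subsequence on which $m\epsilon_m^2$ is bounded, so that $\epsilon=\epsilon_m\to0$.

Take Gaussian noise with covariance $W^2\,\mathrm{Id}$, where $1-\exp(-\sigma^2/2W^2)=\epsilon$. This noise belongs to $\mathcal N(\epsilon)$, and $W^2\ge\sigma^2/(4\epsilon)$. We may therefore assume $W\ge2L$.

Fix $\mathbf x$ and either scene. Let $\mathbf y=\mu-E[\mu\mid\mathbf x]$, so that $\|\mathbf y\|\le2L$, and let $\mathbf y'$ be a conditionally independent copy of $\mathbf y$. By Gaussian integration, the $\chi^2$ divergence of the law of $\mathbf y+\mathbf n$ from that of $\mathbf n$ equals

$$E\exp(\mathbf y\cdot\mathbf y'/W^2)-1\le(2L/W)^4 .$$

The inequality uses $E[\mathbf y\cdot\mathbf y']=0$, and $e^z\le1+z+z^2$ for $|z|\le1$.

The mean flows agree, and squared Hellinger distance is at most $\chi^2$ divergence. In both cases, the conditional law of $\mathbf u$ is thus within Hellinger distance $(2L/W)^2$ of the same Gaussian. Averaging over $\mathbf x$, we find that the two laws of $(\mathbf x,\mathbf u)$ satisfy

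$$H^2\le4(2L/W)^4\le c\,\epsilon^2 .$$

Since $m\epsilon^2$ is bounded, the right side of (14) stays away from zero. □
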